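\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}

\title{Credit Regression: Minimax-Optimal Counterfactual Credit\\ in Sequential Cooperative Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $K$ agents act in turn and receive one reward, an agent's counterfactual credit can be estimated from $N$ scored rollouts together with unscored continuations of the policy. The COSAC method of Deshmukh et al.\ does this with a ridge fit of the reward. For an agent with $m$ successors and $L$ continuation pairs per rollout, its variance bound grows like $m$ in the regression term and like $m^2/L$ in the sampling term. It also depends on the coverage of the batch and the size of the fitted coefficients. We replace the ridge fit by \emph{credit regression}, a quadratic program on the same data. With $A$ actions per agent and rewards in $[-1,1]$, its mean squared error exceeds the squared bias of the best bounded additive model by at most $2/L+O\big(\min\{(1+m)A/N,\sqrt{(A+\log(1+m))/N}\}\big)$. This holds for every policy and every reward, with no coverage or coefficient condition. For additive rewards we then determine the minimax error, up to universal constants, for every set of agents, batch size and continuation budget. The reward-side error of a set is that of its hardest member, whereas continuation error accumulates over members. In a long team, total squared error $\epsilon$ takes $\Theta(K^3/\epsilon)$ policy forward passes per rollout, even when each pass reveals exact action probabilities.
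\end{abstract}

\section{Introduction}\label{sec:intro}

Pipelines of language models, and other teams with a fixed execution order, are often trained from a single score for the final outcome. A natural learning signal for each agent is the change in expected reward caused by its action. Deshmukh, Subramanian, Addanki and Vlassis~\cite{cosac} derive this signal from their Sequential Aristocrat Utility (SeqAU), which extends the aristocrat utility of~\cite{wolpert}. Their estimator, COSAC, fits an additive reward model by ridge regression and evaluates it on fictitious continuations of the policy.

Their main guarantee concerns an agent $k$ with $m=K-k$ successors. Conditional on the batch actions $\Psi$,
\begin{equation}\label{eq:old}
\Var(\hat A_k^{\mathrm{LS}}\mid\Psi)\le\frac{2(1+m)R_{\max}^2}{\lambda+N\hat\kappa^+}+\frac{4m^2B^2}{L}.
\end{equation}
Here $\lambda$ is the ridge parameter, $\hat\kappa^+$ is the smallest nonzero eigenvalue of the empirical Gram matrix, and $B$ bounds the fitted coefficients. A companion theorem bounds the bias in terms of the error of the fitted reward. These results do not yet give a rate for the credit error. Neither $\hat\kappa^+$ nor the error of the fit is controlled, and the general-purpose value of $B$ grows like $\sqrt N$. They also leave open how much of the dependence on $m$ is necessary.

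\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Credit regression.} We fit the additive model by regressing the reward on the model's fictitious \emph{credits} (Section~\ref{sec:method}). The data are those assumed in~\eqref{eq:old}. A change of estimator is necessary: ridge can need $\Omega(K)$ rollouts, and it can be inconsistent even when an additive model gives the exact credit (Proposition~\ref{prop:ridge}).

\item \textbf{A joint bound on bias and variance.} Theorem~\ref{thm:oracle} gives, for every policy and every bounded reward,
\begin{equation}\label{eq:new}
\E(\hat A_k-A_k)^2\le\beta_k^2+\frac{2R_{\max}^2}{L}+CR_{\max}^2\min\Bigg\{\frac{(1+m)A}{N},\sqrt{\frac{A+\log\big(1+\frac{1+m}{\sqrt N}\big)}{N}}\Bigg\}.
\end{equation}
The constant $C$ is universal, and $\beta_k$ is the smallest root-mean-square bias of a bounded additive model. The number of rollouts needed for a fixed accuracy is now logarithmic in $m$. The number of continuations does not depend on $m$.

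\item \textbf{The minimax rate.} For additive rewards, Theorem~\ref{thm:minimax} gives matching upper and lower bounds for every set of agents and every choice of $K$, $A$, $N$ and continuation budget. In particular, the last two terms of~\eqref{eq:new} cannot be improved when $\log_AN\le k<K$.

\item \textbf{The cost in forward passes.} Theorem~\ref{thm:passes} shows that exact action probabilities and adaptive queries do not help in the worst case. Crediting a long team takes a number of forward passes cubic in $K$.
\end{enumerate}

\section{Background}\label{sec:background}

\noindent\textbf{Regime.} We use the model of~\cite{cosac} with the context held fixed. There are $K\ge2$ agents, each with $A\ge2$ actions. Agent $k$ draws $a_k\sim\pi_k(\cdot\mid a_{<k})$, and the joint action $a$ receives a reward $R$ with mean $f(a)$. As in~\cite{cosac}, $|R|\le R_{\max}$ at \emph{every} joint action. From now on we scale so that $R_{\max}=1$. A batch consists of $N\ge2$ independent rollouts $(a^{(n)},R^{(n)})$ under $\pi$. A \emph{continuation} completes a given prefix by sampling from $\pi$, and carries no reward.

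\medskip\noindent\textbf{Notation.} For a function $g$ of the joint action, let
\[
V_kg=\E_\pi[g\mid a_{\le k}],\qquad \Delta_kg=V_kg-V_{k-1}g .
\]
The SeqAU credit is $A_k=\Delta_kf$. The $\Delta_kg$ are martingale differences, so
\begin{equation}\label{eq:doob}
\E\Big[\sum_{j\ge k}(\Delta_jg)^2\,\Big|\,a_{<k}\Big]=\Var(g\mid a_{<k}).
\end{equation}
We write $\F$ for the set of additive functions $g(a)=\sum_j\varphi_j(a_j)$ with $\|g\|_\infty\le1$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to universal constants. Our rates are expressed through
\begin{equation}\label{eq:gamma}
\gamma(M)=\min\Bigg\{1,\ \frac{MA}{N},\ \sqrt{\frac{A+\log(1+M/\sqrt N)}{N}}\Bigg\}.
\end{equation}

\noindent\textbf{Roadmap.} Section~\ref{sec:method} explains where ridge fails and defines the new estimator. Section~\ref{sec:theory} states the guarantees. The appendices discuss related work and contain all proofs.

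\section{Credit Regression}\label{sec:method}

\subsection{The estimation problem and prior approaches}

Counterfactual credit can be obtained from a learned critic~\cite{coma}, which must be trained, or from scored replays~\cite{c3}, which use extra reward calls. COSAC needs neither. It fits $\hat f$ by ridge regression on one-hot action features and estimates $\Delta_k\hat f$. Upstream terms cancel in $\Delta_k\hat f$, but they have already influenced the fit. This has two consequences.

\begin{proposition}[Two failures of the ridge fit]\label{prop:ridge}
Let the actions be $\pm1$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item Suppose the actions are independent and uniform, and $R=a_k$. For any ridge parameter, even one chosen from the data, COSAC's credit for agent $k$ has mean squared error at least $(1-N/K)_+^2$.
\item There is a three-agent team with $A_3\equiv0$ for which, at any fixed ridge parameter, the mean squared error of COSAC's credit for agent $3$ has lower limit at least $3/16$ as $N\to\infty$.
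\end{enumerate}
\end{proposition}

Our estimator uses the reward range as a constraint, and it cancels the upstream terms before fitting.

\subsection{Bounded additive models}

Take $g\in\F$ and shift each $\varphi_j$ so that its maximum and minimum sum to zero. The coordinates can be maximized separately, so $\sum_j\|\varphi_j\|_\infty=(\max g-\min g)/2\le1$. Hence $g$ is a function of $a_{<k}$ plus an element of
\[
\F_k=\Big\{\sum_{j\ge k}\varphi_j(a_j):\ \sum_{j\ge k}\|\varphi_j\|_\infty\le1\Big\}\subseteq\F .
\]
With $M=K-k+1$, the set $\F_k$ spans a space of dimension at most $MA$. It is the convex hull of at most $M2^A$ functions, namely the $\pm1$-valued functions of a single $a_j$ with $j\ge k$.

\subsection{Regressing the reward on fictitious credits}

Let $I$ be the nonempty set of agents to be credited. For each rollout and each $k\in I$, draw independently $L$ continuations $\tilde a^{1},\dots,\tilde a^{L}$ of $a_{\le k}$ and $L$ continuations $\check a^{1},\dots,\check a^{L}$ of $a_{<k}$. COSAC's fictitious credit for a model $g$ is
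\[
Z_k(g)=\frac1L\sum_{l=1}^L\big[g(\tilde a^{l})-g(\check a^{l})\big].
\]
It is linear in $g$ and vanishes on functions of $a_{<k}$. Given the rollout, its mean is $\Delta_kg$. If $\|g\|_\infty\le1$, then $|Z_k(g)|\le2$ and its conditional variance is at most $2/L$.

Orthogonality of martingale differences gives $\E[RZ_k(g)]=\E[f\Delta_kg]=\E[A_k\Delta_kg]=\E[A_kZ_k(g)]$. Therefore
\begin{equation}\label{eq:identity}
\E\big(R-Z_k(g)\big)^2=\E\big(Z_k(g)-A_k\big)^2+\E R^2-\E A_k^2 .
\end{equation}
Up to a constant, the observable loss on the left is the mean squared error of the credit, including continuation noise. This is a Monte Carlo form of the centering argument behind Direct Advantage Estimation~\cite{dae} and the R-learner~\cite{rlearner}.

\subsection{Algorithm and cost}

Let $k_0=\min I$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Split the batch into two folds of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and draw the continuations.
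\item On each fold, compute
\begin{equation}\label{eq:fit}
\hat g\in\arg\min_{g\in\F_{k_0}}\ \sum_{n\in\text{fold}}\ \sum_{k\in I}\big(R^{(n)}-Z_k^{(n)}(g)\big)^2 .
\end{equation}
\item Output $\hat A_k^{(n)}=Z_k^{(n)}(\hat g)$, using the model fitted on the fold that does not contain $n$.
\end{enumerate}
Problem~\eqref{eq:fit} is a convex quadratic program with $O(KA)$ variables and linear constraints. It has no tuning parameter. The method uses $N$ reward calls and $2L$ continuations per rollout and credited agent, as in~\eqref{eq:old}. It can be run once for the whole team or separately for each agent.

\section{Theoretical Analysis}\label{sec:theory}

We first allow any bounded reward. Define the approximation error of the set $I$ by
\[
\beta_I^2=\min_{g\in\F}\sum_{k\in I}\E(\Delta_kg-A_k)^2,\qquad\beta_k=\beta_{\{k\}} .
\]

\begin{theorem}[Credit error]\label{thm:oracle}
Let $M=K-\min I+1$. For every policy, every reward in $[-1,1]$, every $L\ge1$ and every rollout $n$, credit regression satisfies
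\[
\sum_{k\in I}\E\big(\hat A_k^{(n)}-A_k(a^{(n)}_{\le k})\big)^2
\le\min_{g\in\F}\sum_{k\in I}\E\big(Z_k(g)-A_k\big)^2+C\Big(1+\frac{|I|}{L}\Big)\gamma(M).
\]
The minimum on the right is at most $\beta_I^2+2|I|/L$.
\end{theorem}

Taking $I=\{k\}$ gives~\eqref{eq:new}. When $L\ge|I|$, the \emph{summed} regression error of $I$ obeys the same bound as that of its first member alone. The theorem averages over the batch actions and controls the full error, whereas~\eqref{eq:old} conditions on those actions and controls variance only. We compare the three terms in turn.

\emph{Regression.} The empirical Gram matrix has trace $K$. When it has its largest possible rank, $K(A-1)+1$, we therefore have $\hat\kappa^+\le1/(A-1)$. If also $\lambda\le N\hat\kappa^+$, the first term of~\eqref{eq:old} is at least $(1+m)(A-1)/N$. Our bound is of at most this order for every policy, however poor its coverage. For fixed $A$, it tends to zero as soon as $N\gg\log(2+m)$.

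\emph{Sampling.} The proof also applies when the direct effect is computed in closed form, as in~\eqref{eq:old}, and only the terms $\varphi_j$ with $j>k$ are sampled. A comparison model with coefficients bounded by $B$ then has sampling variance at most $2\min\{1,mB\}^2/L$.

\emph{Bias.} The term $\beta_I^2$ has coefficient one, and no additive fit that respects the reward range has smaller mean-square bias. An arbitrary additive $\hat f$ can also be compared. If $\|\hat f-f\|_\infty=\varepsilon$, then $\hat f/(1+\varepsilon)$ lies in $\F$ and is within $2\varepsilon$ of $f$. By~\eqref{eq:doob}, $\beta_I\le2\varepsilon$ even when $I$ is the whole team. Interactions among upstream agents cost nothing. If $f=f_0(a_{<k})+\sum_{j\ge k}\varphi_j(a_j)$, then freezing the prefix in $f$ gives an element of $\F$ with the same credit, so $\beta_k=0$.

\medskip
We next ask how well any method can do when the reward is additive.

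\begin{definition}[Minimax credit error]
A procedure with budget $S$ observes the batch and requests at most $NS$ continuations, from prefixes that it chooses adaptively. It then outputs $\hat A_k^{(n)}$ for all $n\le N$ and $k\in I$. Its risk is $\frac1N\sum_n\sum_{k\in I}\E(\hat A_k^{(n)}-A_k(a_{\le k}^{(n)}))^2$. Let $\Risk(I,S)$ be the infimum over procedures of the worst-case risk over policies and rewards in $[-1,1]$ with $f\in\F$.
\end{definition}

Each agent has a reward-side rate $r_k$ and a continuation weight $c_k$:
\[
r_k=\min\{A^k/N,\ \gamma(K-k+1)\},\qquad c_k=\min\{1,\ A^{\min(k,K-1)}/N\}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $K,A,N\ge2$, every integer $S\ge3$ and every nonempty set of agents $I$,
\[
\Risk(I,S)\ \asymp\ \min\Bigg\{1,\ \underbrace{\max_{k\in I}r_k}_{\text{reward calls}}+\underbrace{\frac1S\Big(\sum_{k\in I}\sqrt{c_k}\Big)^2}_{\text{continuations}}\Bigg\}.
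\]
The reward term is necessary even if the policy is known. The continuation term is necessary even if the reward is a known deterministic function of the last action.
\end{theorem}

The factors $A^k/N$ matter only for the first $\log_AN$ agents, whose prefixes repeat within the batch. If $\log_AN\le\min I<K$ and $S=2|I|L$ with $L\ge|I|$, the rate is $\gamma(M)+|I|/L$, so credit regression is optimal. The theorem also shows when the factor $1+m$ in~\eqref{eq:old} is necessary. If $N\ge(1+m)^2A$ and $A^{k-1}\ge1+m$, then $r_k=(1+m)A/N$. For smaller batches the dependence on $m$ is at most $\sqrt{\log(2+m)}$.

A continuation reveals only sampled actions. A \emph{forward pass} can reveal the whole distribution $\pi_j(\cdot\mid a_{<j})$ for one chosen agent and prefix. The next result allows this stronger access.

\begin{theorem}[Forward-pass complexity]\label{thm:passes}
Let $I=\{1,\dots,K\}$, and replace the continuation budget by $NF$ adaptive forward passes, where $F\ge1$. There is a universal constant $C$ such that, whenever $K\ge C\log(NF)$, the minimax risk is of order
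\[
\min\{1,\ \gamma(K)+K^3/F\}.
\]
\end{theorem}

By~\eqref{eq:doob}, outputting zero has team risk at most $1$. In this regime, improving on it by a large constant factor takes $\Theta(A+\log K)$ reward calls, but $\Theta(K^3)$ forward passes per rollout. COSAC's sampling schedule uses $O(K^2L)$ passes per rollout, and by Theorem~\ref{thm:oracle} it contributes team error $O(K/L)$. With the new fit, that schedule is therefore optimal in the worst case.

\section{Conclusion}

Fitting the additive model to the credits removes coverage and coefficient size from the error bound for SeqAU estimation. It also attains the best bias in the bounded additive class and the optimal dependence on team size. The lower bounds show that reward calls can be shared among agents, while continuations in general cannot.

\medskip\noindent\textbf{Limitations and open directions.} The guarantees average over prefixes drawn from the rollout policy. They say little about a very unlikely prefix, and they do not address convergence of the policy updates. The lower bounds are worst-case, so policies with short memory may need far fewer continuations. We have not optimized constants or run experiments. For a richer feature space of dimension $q$, such as pairwise features, the proof of Theorem~\ref{thm:oracle} applies to its functions bounded by $1$, with $q/N$ in place of $\gamma(M)$. That boundedness constraint may be expensive to enforce.

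\appendix

\section{Extended related work}

\noindent\textbf{Credit assignment.} The target, the additive model, upstream cancellation and fictitious continuations are all taken from~\cite{cosac}, which is the closest prior work. The decomposition of a joint advantage into sequential per-agent advantages appears in~\cite{kuba}. Direct Advantage Estimation~\cite{dae} regresses returns on a sum of policy-centered functions. Our objective instead sums separate squared losses, and the proof uses this form to obtain exponential tails. Recent analyses of resets~\cite{resets} and of trajectory-level supervision~\cite{renxie} study policy improvement and offline policy learning. We know of no earlier minimax result for SeqAU credits that accounts for both reward calls and continuations.

\medskip\noindent\textbf{Aggregation and regression.} The function $\gamma$ has the shape of the convex aggregation rate~\cite{tsy03}, and the cap $A^k/N$ plays the role of the design rank in~\cite{rt}. Lecu\'e~\cite{lecue} proved that least squares attains the convex aggregation rate for bounded data. Rates of order $q/N$ without coverage assumptions are also known for reward prediction~\cite{mvz}. For a single agent, the square-root part of Theorem~\ref{thm:oracle} can be deduced from~\eqref{eq:identity} and~\cite{lecue}. For a set of agents, the range of the loss grows with $|I|$, and a bounded-loss analysis loses that factor. Lemma~\ref{lem:mart} avoids this loss.

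\medskip\noindent\textbf{Proof techniques.} Lemma~\ref{lem:fit} uses standard nets and Maurey's sampling argument, in the manner of~\cite{lecue}. Lemma~\ref{lem:mart} uses the classical energy inequality and Carleson-type embedding for martingales (see~\cite{garsia}); we prove the forms that we need. The lower bounds use Assouad's method~\cite{tsy09}. Hadamard designs for $\ell_1$ balls and hidden keys in query lower bounds are standard devices.

\section{Proofs of the upper bounds}

\subsection{A constrained quadratic fit}

\begin{lemma}\label{lem:fit}
Let $\C$ be a compact convex set, symmetric about zero, that spans a space of dimension at most $q$, where $q\ge1$. On this space let $\Lambda$ be a random linear form and $Q$ a random symmetric positive semidefinite bilinear form. Put $\|h\|^2=\E Q(h,h)$. Suppose that, for some $b>0$ and all $g,h\in\C$, we have $\|h\|^2\le b$, $|\E\Lambda(h)|\le b$ and
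\begin{equation}\label{eq:bern}
\log\E e^{t(Y-\E Y)}\le bt^2\|h\|^2\qquad\text{for }|t|\le1/b\text{ and }Y\in\{\Lambda(h),Q(g,h)\}.
\end{equation}
Let $\ell_g=Q(g,g)-2\Lambda(g)$ and $\Ex(g)=\E\ell_g-\min_{g'\in\C}\E\ell_{g'}$. Let $\hat g$ minimize over $\C$ the average of $n$ independent copies of $\ell$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item $\E\,\Ex(\hat g)\lesssim b\min\{1,q/n\}$;
\item if $\C=\F_k$ and $n\ge N/3$, then $\E\,\Ex(\hat g)\lesssim b\,\gamma(K-k+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P$ and $P_n$ for the population and empirical means. Let $g^*$ minimize $P\ell_g$ over $\C$, and put $X_g=\ell_g-\ell_{g^*}$. First-order optimality gives $\Ex(g)\ge\|g-g^*\|^2$. The points $\bar g=(g+g^*)/2$ and $h=(g-g^*)/2$ lie in $\C$, and
\begin{equation}\label{eq:split}
X_g=4Q(\bar g,h)-4\Lambda(h).
\end{equation}
Also $P_nX_{\hat g}\le0$, and $\Ex\le5b$ on $\C$.

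\emph{Dimension bound.} Fix $\tau>0$ and let $\C_\tau=\{h\in\C:\|h\|\le\tau\}$. Suppose $\Ex(\hat g)>4\tau^2$. Then some $g$ on the segment from $g^*$ to $\hat g$ has $\Ex(g)=4\tau^2$. Convexity gives $P_nX_g\le0$, and the corresponding $h$ lies in $\C_\tau$. By~\eqref{eq:split},
\[
\sup_{g'\in\C,\,h'\in\C_\tau}|(P-P_n)Q(g',h')|+\sup_{h'\in\C_\tau}|(P-P_n)\Lambda(h')|\ge\tau^2 .
\]
Each of $\C$ and $\C_\tau$ is the unit ball of a norm on the span of $\C$. Each therefore contains a $1/4$-net, in its own norm, with at most $9^q$ points. By linearity, each supremum above is at most twice the maximum over the nets. So one of at most $2\cdot81^q$ fixed empirical means deviates by at least $\tau^2/4$. Chernoff's bound with $|t|=1/(8b)$ in~\eqref{eq:bern} gives
\[
\Pr\big(\Ex(\hat g)>4\tau^2\big)\le4\cdot81^q\exp\big(-n\tau^2/(64b)\big).
\]
Integrating the tail proves (a).

\emph{Finite sets.} By~\eqref{eq:bern},~\eqref{eq:split} and Cauchy--Schwarz,
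\[
\log\E e^{t(X_g-\E X_g)}\le64bt^2\|h\|^2\le16bt^2\Ex(g)\qquad\text{for }|t|\le1/(8b).
\]
Taking $t=-1/(32b)$ gives $\E\exp\{\frac n{64b}(\Ex(g)-2P_nX_g)\}\le1$. Hence every finite $\mathcal N\subseteq\C$ satisfies
\begin{equation}\label{eq:finite}
\E\max_{g\in\mathcal N}\big(\Ex(g)-2P_nX_g\big)\le\frac{64b\log|\mathcal N|}{n}.
\end{equation}

\emph{Convex hull.} Let $\C=\F_k$ and $M=K-k+1$, so that $\C$ has at most $T=M2^A$ vertices. Let $\mathcal N$ be the set of averages of $s$ vertices, with repetition allowed. Both $|\mathcal N|$ and $T$ are at most $\binom{T+s-1}{s}\le(e+eT/s)^s$. Write $\hat g$ as the mean of a random vertex $v$, and let $\tilde g$ be the average of $s$ independent copies of $v$. For every realization of $(\Lambda,Q)$,
\[
\ell_{\hat g}\le\E_{\tilde g}\,\ell_{\tilde g}\le\ell_{\hat g}+\E_vQ(v,v)/s .
\]
It follows that
\[
\Ex(\hat g)\le\Ex(\hat g)-2P_nX_{\hat g}\le\max_{g\in\mathcal N}\big(\Ex(g)-2P_nX_g\big)+\frac2s\max_vP_nQ(v,v).
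\]
By~\eqref{eq:bern}, $\log\E e^{Q(v,v)/b}\le2$ for each vertex, so $\E\max_vP_nQ(v,v)\le2b+b\log(T)/n$. Together with~\eqref{eq:finite}, this gives
\[
\E\,\Ex(\hat g)\le\frac{66\,b\,s\log(e+eT/s)}{n}+\frac{4b}{s}.
\]
Put $\eta=A+\log(1+M/\sqrt N)\ge2$. If $\eta>N$, then (b) follows from (a) with $q=MA$. Otherwise take $s=\lceil\sqrt{N/\eta}\,\rceil\le2\sqrt{N/\eta}$. Then
\[
\log(e+eT/s)\le1+A+\log(1+M/s)\le1+\eta+\tfrac12\log\eta\le2\eta,
\]
so $\E\,\Ex(\hat g)\lesssim b\sqrt{\eta/N}$. Combining this with (a) proves (b).
\end{proof}

\subsection{Exponential moments of the credit loss}

\begin{lemma}\label{lem:mart}
For one rollout and its continuations, let
\[
\Lambda(h)=R\sum_{k\in I}Z_k(h),\qquad Q(g,h)=\sum_{k\in I}Z_k(g)Z_k(h),\qquad\kappa=5+2|I|/L .
\]
The three inequalities assumed in Lemma~\ref{lem:fit} hold with $b=8\kappa$ whenever $\|g\|_\infty,\|h\|_\infty\le1$.
\end{lemma}

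\begin{proof}
Set $Z_j=0$ for $j\notin I$. Let $\G_j$ be generated by $a_{\le j}$ and the continuations drawn for agents up to $j$. Then $Z_j(g)$ is a martingale difference sequence for $(\G_j)$. By $|Z_k(g)|\le2$, identity~\eqref{eq:doob} and the variance bound $2/L$,
\begin{equation}\label{eq:carleson}
\E\Big[\sum_{j\ge k}Z_j(g)^2\,\Big|\,\G_k\Big]\le4+\Var(g\mid a_{\le k})+2|I|/L\le\kappa .
\end{equation}
The same holds for $h$. In particular $\|h\|^2\le\kappa$, and $|\E\Lambda(h)|\le\|h\|\le\kappa$ by orthogonality. Since $\log\E e^{t(Y-\E Y)}\le\E[e^{tY}-1-tY]$, it remains to bound the last expression for $|t|\le1/(8\kappa)$.

\emph{Energy inequality.} Let $W_j\ge0$ be adapted, with $\E[\sum_{j\ge k}W_j\mid\G_k]\le\kappa$ for all $k$. Put $U=\sum_jW_j$. Then $U^p\le p!\sum_{j_1\le\dots\le j_p}W_{j_1}\cdots W_{j_p}$. Summing out the indices one at a time, starting from the last, gives
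\begin{equation}\label{eq:energy}
\E U^p\le p!\,\kappa^{p-1}\E U\quad(p\ge1),\qquad\E U^p\le p!\,\kappa^{p-2}\E U^2\quad(p\ge2).
\end{equation}

\emph{The linear form.} Let $X=\sum_jZ_j(h)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
\[
\E e^{2tX-4t^2Q(h,h)}\le\E\prod_j\big(1+2tZ_j(h)\big)=1 .
\]
The first bound in~\eqref{eq:energy}, with $W_j=Z_j(h)^2$, gives $\E e^{4t^2Q(h,h)}\le1+8t^2\|h\|^2$. By Cauchy--Schwarz, $\E e^{\pm tX}\le1+4t^2\|h\|^2$. Now use $e^y-1-y\le2(\cosh y-1)$ and $|R|\le1$. For $Y=RX$ we obtain
\[
\E[e^{tY}-1-tY]\le2\,\E[\cosh(tX)-1]\le8t^2\|h\|^2 .
\]

\emph{The bilinear form.} Take $W_j=|Z_j(g)Z_j(h)|\le\frac12(Z_j(g)^2+Z_j(h)^2)$, so that~\eqref{eq:energy} applies. Let $U_j=\E[U\mid\G_j]$ and $U_j^*=\max_{1\le i\le j}U_i^2$, with $U_0^*=0$. Summation by parts,~\eqref{eq:carleson} and Doob's maximal inequality give
\[
\E\sum_jU_j^2Z_j(g)^2\le\E\sum_i(U_i^*-U_{i-1}^*)\sum_{j\ge i}Z_j(g)^2\le\kappa\,\E U_K^*\le4\kappa\,\E U^2 .
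\]
By Cauchy--Schwarz,
\[
\E U^2=\E\sum_jU_j|Z_j(g)|\,|Z_j(h)|\le(4\kappa\,\E U^2)^{1/2}\|h\|,
\]
so $\E U^2\le4\kappa\|h\|^2$. For $Y=Q(g,h)$ we have $|Y|\le U$. The second bound in~\eqref{eq:energy} now gives
\[
\E[e^{tY}-1-tY]\le\sum_{p\ge2}|t|^p\kappa^{p-2}\,\E U^2\le8\kappa t^2\|h\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (credit error)}

Up to a term that does not involve $g$, the objective~\eqref{eq:fit} is the empirical loss of Lemma~\ref{lem:fit} for the forms of Lemma~\ref{lem:mart}. By~\eqref{eq:identity}, the population loss is $\sum_{k\in I}\E(Z_k(g)-A_k)^2$ minus a constant. Its minima over $\F_{k_0}$ and $\F$ coincide, because $Z_k$ vanishes on functions of $a_{<k_0}$ for all $k\in I$. Each fold has at least $N/3$ rollouts. The model used for rollout $n$ is independent of that rollout and its continuations. Lemma~\ref{lem:fit}(b) with $b=8\kappa$ therefore gives the inequality. The last claim follows from $\E(Z_k(g)-A_k)^2\le\E(\Delta_kg-A_k)^2+2/L$.

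With a closed-form direct effect, $Z_k(g)$ is still linear and still vanishes on upstream terms. For $g\in\F$ it is bounded by $2$, with conditional mean $\Delta_kg$ and conditional variance at most $2/L$. The same proof applies. \qed

\subsection{Proof of Theorem~\ref{thm:minimax} (upper bound)}

Let $c_*=\max_{k\in I}c_k$, and let $D$ be the number of $k\in I$ with $c_k=1$. The weights below $1$ grow geometrically, apart from the repetition $c_K=c_{K-1}$. Hence
\begin{equation}\label{eq:weights}
\Big(\sum_{k\in I}\sqrt{c_k}\Big)^2\asymp c_*+D^2 .
\end{equation}
Outputting zero has risk at most $1$. This suffices when $S<6D$, since then $D^2/S\ge1/6$. Assume $S\ge6D$. As before, the credits of a rollout use rewards from the other fold only.

\emph{Cell averages.} Suppose we have $n$ independent copies of $(a,Y)$ with $|Y|\le1$. Estimate $\E[Y\mid a_{\le j}=z]$ by averaging the $n_z$ samples with prefix $z$, and use zero if $n_z=0$. Given $n_z$, the mean squared error is at most $2/(1+n_z)$. If $z$ has probability $p_z>0$, then $\E[1/(1+n_z)]\le1/(np_z)$. At an independent prefix, the error is therefore at most
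\begin{equation}\label{eq:cell}
2A^j/n .
\end{equation}

\emph{Early agents.} Let $I_0=\{k\in I:A^k/N\le\gamma(K-k+1)\}$. For $k\in I_0$, estimate $V_kf$ and $V_{k-1}f$ by cell averages of rewards. By~\eqref{eq:cell}, the total error is $O(\sum_{k\in I_0}A^k/N)$, which is $O(\max_{k\in I}r_k)$.

\emph{One fit for the remaining agents.} If $I\ne I_0$, let $k_1=\min(I\setminus I_0)$. Draw one continuation $\check a$ of $a_{<k_1}$ per rollout, and put $Z(g)=g(a)-g(\check a)$. Apply Lemma~\ref{lem:fit} on $\F_{k_1}$ with $\Lambda(h)=RZ(h)$ and $Q(g,h)=\frac12Z(g)Z(h)$. Here
\[
\|h\|^2=\E\Var(h\mid a_{<k_1}),\qquad\E\Lambda(h)=\E\Cov(f,h\mid a_{<k_1}).
\]
Both forms are bounded in absolute value by $|Z(h)|\le2$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the hypotheses hold with $b=2$. As $f\in\F$, the excess loss is $\E\Var(g-f\mid a_{<k_1})$. By~\eqref{eq:doob},
\[
\sum_{k\ge k_1}\E(\Delta_k\hat g-A_k)^2\lesssim\gamma(K-k_1+1)=r_{k_1}.
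\]

\emph{Evaluating the fit.} We need $V_j\hat g$ at the levels $j\in\{k-1,k\}$ for $k\in I\setminus I_0$. Level $K$ is known exactly. For the other levels with $A^j\le N$, take cell averages of $\hat g$ over one shared pool of $N\lfloor S/3\rfloor$ continuations of the empty prefix. By~\eqref{eq:cell}, these errors sum to $O(c_*/S)$. At most $2D$ levels remain. If there are any, average $\hat g$ at each of them over $\lfloor S/(6D)\rfloor$ fresh continuations per rollout. These errors sum to $O(D^2/S)$.

Each level enters at most two credits, and at most $NS$ continuations have been used. Adding the errors and applying~\eqref{eq:weights} completes the proof. \qed

\section{Proofs of the lower bounds}

We use two standard facts~\cite{tsy09}. If a target equals $\alpha$ under a law $P$ and $-\alpha$ under $P'$, then any estimator has average squared error at least
\begin{equation}\label{eq:twopoint}
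\alpha^2\big(1-\mathrm{TV}(P,P')\big),\qquad\text{where}\quad\mathrm{TV}(P,P')\le\sqrt{\KL(P\|P')/2}.
\end{equation}
Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have divergence at most $\frac43(\mu-\mu')^2$. By the chain rule, these divergences add in expectation over adaptively chosen draws.

We identify two of each agent's actions with the signs $\pm1$. Wherever a sign is expected, any other action is read as $+1$. Agents without an assigned role play a fixed action, which is ignored. A \emph{sibling pair} at level $k$ consists of two prefixes $a_{\le k}$ that differ only in $a_k$. There are $P_k=A^{k-1}\lfloor A/2\rfloor\ge A^k/3$ disjoint such pairs.

\subsection{The reward term}

\begin{lemma}\label{lem:reward}
Even with a known policy, the minimax risk for agent $k$ is $\gtrsim r_k$.
\end{lemma}

\begin{proof}
Let $m=K-k$. Take a power of two $\rho\ge1$ and an integer $\ell\ge1$ such that $\rho\ell\le P_k$ and either
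\[
\text{(I)}\quad\rho\le\max(m,1)\ \text{ and }\ 2\ell\le A,\qquad\text{or}\qquad\text{(II)}\quad\rho2^\ell\le m .
\]
We first prove that the risk is $\gtrsim\min\{1/\rho,\rho\ell/N\}$.

\emph{Construction.} Let $H$ be a $\rho\times\rho$ Hadamard matrix. Index $\rho\ell$ disjoint sibling pairs by $(j,t)\in[\rho]\times[\ell]$, and index the two members of a pair by $s=\pm1$. Agents $1,\dots,k$ generate $(j,t,s)$ uniformly. The unknown parameter is $u\in\{\pm1\}^{\rho\times\ell}$. Put $\delta^2=\min\{1/4,\rho^2\ell/(12N)\}$.

In case (I), label $2\ell$ actions by the pairs $(t,\sigma)\in[\ell]\times\{\pm1\}$. For $i\le\rho$, agent $k+i$ plays $(t,sH_{ji})$. Its reward component is $\delta\sigma u_{it}/\rho$ at action $(t,\sigma)$, and zero at unlabeled actions. If $m=0$, then $\rho=1$; we keep $a_{<k}$ fixed and let agent $k$ itself play $(t,s)$ and carry this component.

In case (II), index $\rho2^\ell$ downstream agents by $(i,v)\in[\rho]\times\{\pm1\}^\ell$. Agent $(i,v)$ plays the sign $sH_{ji}v_t$. The mean reward is $\frac\delta\rho\sum_ia_{(i,u_{i\cdot})}$, where $u_{i\cdot}$ is row $i$ of $u$.

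In both cases the policy does not depend on $u$, and the mean reward $f_u$ is additive and bounded by $\delta$ everywhere. On the support of the policy,
\[
f_u(j,t,s)=\frac{\delta s}\rho\sum_iH_{ji}u_{it}.
\]
This is determined by $a_{\le k}$ and is odd in $s$, so $A_k=f_u$. Let the reward be $\pm1$ with mean $f_u$.

\emph{Reduction to a fresh prefix.} A procedure yields an estimate $\hat f$ of the whole function from $N-1$ rollouts. To evaluate $\hat f(a)$, insert $(a,+1)$ at a uniformly random position in the batch and return the credit assigned to it. Any policy queries can be simulated, since the policy is known. Because $\Pr(R=1\mid a)\ge1/4$, the quantity $\E\|\hat f-f_u\|_{L_2(\pi)}^2$ is at most four times the risk of the procedure.

\emph{Testing the signs.} The functions $\phi_{it}(j,t',s)=sH_{ji}\mathbf 1[t'=t]/\rho$ are orthogonal in $L_2(\pi)$, with squared norm $1/(\rho^2\ell)$. Moreover $f_u=\delta\sum_{i,t}u_{it}\phi_{it}$. Flipping one entry of $u$ gives divergence at most $\frac{16}3N\delta^2/(\rho^2\ell)\le\frac12$. Apply Bessel's inequality, and then~\eqref{eq:twopoint} to each coefficient. The average over $u$ of $\E\|\hat f-f_u\|^2_{L_2(\pi)}$ is at least $\delta^2/(2\rho)$. The risk is therefore at least $\frac1{96}\min\{1/\rho,\rho\ell/N\}$.

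\emph{Choice of parameters.} Ignore the constraint $\rho\ell\le P_k$ for now. In case (I), take $\ell=\lfloor A/2\rfloor$ and let $\rho$ be the largest power of two that is at most $\min\{\max(m,1),\max(1,\sqrt{N/\ell})\}$. Then
\[
\min\{1/\rho,\rho\ell/N\}\gtrsim\min\{1,(1+m)A/N,\sqrt{A/N}\}.
\]
This is $\gtrsim\gamma(1+m)$ unless $\log(1+(1+m)/\sqrt N)>A$. In the remaining case $m\ge2\sqrt N$, and we use (II) with $\ell=\lfloor\log_2(m/\sqrt N)\rfloor\gtrsim\log(1+(1+m)/\sqrt N)$. Let $\rho$ be the largest power of two that is at most $\max(1,\sqrt{N/\ell})$. Then $\rho2^\ell\le m$, and $\min\{1/\rho,\rho\ell/N\}\gtrsim\min\{1,\sqrt{\ell/N}\}\gtrsim\gamma(1+m)$.

If $\rho\ell>P_k$, repeatedly halve $\rho$ or decrease $\ell$ by one until $\rho\ell\le P_k$. This preserves (I) or (II), does not decrease $1/\rho$, and ends with $\rho\ell\ge P_k/2$. The resulting bound is $\gtrsim\min\{\gamma(1+m),A^k/N\}=r_k$.
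\end{proof}

\subsection{The continuation term for one agent}

In the rest of this appendix the reward is $R=a_K$, read as a sign.

\begin{lemma}\label{lem:one}
For $S\ge1$, the minimax risk for agent $k$ is $\gtrsim c_k/S$.
\end{lemma}

\begin{proof}
First let $k<K$, and put $J=\min(N,P_k)\ge Nc_k/3$. Agents $1,\dots,k$ choose uniformly a member $s=\pm1$ of one of $J$ disjoint sibling pairs. Each pair $p$ has an independent uniform hidden sign $\sigma_p$. After the prefix $(p,s)$, agent $K$ plays a sign with mean $\delta s\sigma_p$, where $\delta^2=J/(48NS)$. After any other prefix it plays a uniform sign. Thus $V_{k-1}f=0$ and $A_k=V_kf=\delta s\sigma_p$.

Condition on all $a^{(n)}_{<K}$, which are independent of $\sigma$. Let $n_p$ be the number of rollouts in pair $p$. Let $t_p$ be the expected number of draws of agent $K$ observed in pair $p$, averaged over $\sigma$. Then $\sum_pt_p\le N+NS\le2NS$. Flipping $\sigma_p$ costs divergence at most $\frac{16}3\delta^2$ per such draw. By~\eqref{eq:twopoint}, Jensen's inequality and Cauchy--Schwarz, the conditional Bayes risk is at least
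\[
\delta^2\sum_p\frac{n_p}N\Big(1-\sqrt{3\delta^2t_p}\Big)\ge\delta^2\Big(1-\frac1N\Big(6NS\delta^2\sum_pn_p^2\Big)^{1/2}\Big).
\]
Since $\E\sum_pn_p^2\le N+N^2/J\le2N^2/J$, the Bayes risk is at least $\delta^2/2\gtrsim c_k/S$.

For $k=K$, use the instance built for agent $K-1$. There $A_K=a_K-A_{K-1}$, and $a_K$ is observed, so the same bound applies.
\end{proof}

\subsection{Continuation errors accumulate}

A continuation from a long prefix carries information about every earlier agent on that path. We therefore perturb two consecutive agents at once, in a way that cancels along the observed path.

The \emph{walk instance} has an integer parameter $d\ge1$. An initial group of agents chooses a cell $z$ uniformly from at least $N$ possibilities. Then $2d$ later agents, called walkers, play independent uniform signs $x_1,\dots,x_{2d}$. Each node $(z,x_{<i})$ has an independent uniform hidden sign $\sigma(z,x_{<i})$. Put
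\[
y_i=x_i\,\sigma(z,x_{<i}),\qquad s_i=y_1+\dots+y_i,\qquad\theta=\frac1{2\sqrt d}.
\]
At the leaf $(z,x)$, agent $K$ plays a sign with mean $\delta\sin(\theta s_{2d})$.

\begin{lemma}\label{lem:walk}
Let $S>0$ and $\delta=\min\{1/2,d/(48\sqrt S)\}$. Suppose a procedure sees the batch and at most $NS$ further draws of agent $K$, at adaptively chosen leaves. Then its Bayes risk, summed over the walkers, is at least $\delta^2/1536\gtrsim\min\{1,d^2/S\}$.
\end{lemma}

\begin{proof}
For fixed $\sigma$, the $y_i$ are independent uniform signs. The value after walker $i$ is therefore $\delta(\cos\theta)^{2d-i}\sin(\theta s_i)$, and the credit of walker $i$ is
\begin{equation}\label{eq:walkcredit}
\alpha_i=\delta(\cos\theta)^{2d-i}\sin\theta\,\cos(\theta s_{i-1})\,y_i .
\end{equation}
Condition on all $a_{<K}^{(n)}$. Call a rollout \emph{isolated} if no other rollout has the same cell. The number $N'$ of isolated rollouts satisfies $\E N'\ge N(1-1/N)^{N-1}\ge N/3$.

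Fix an isolated rollout $n$ and an odd index $i<2d$. Along its path, the $y_j$ are independent uniform signs under the prior on $\sigma$. Let $G$ be the event that $y_i=-y_{i+1}$ and $|\theta s_{i-1}|\le1$. Chebyshev's inequality gives $\Pr(G)\ge1/4$. We have $(\cos\theta)^{4d}\ge\frac12$, $\sin^2\theta\ge\frac1{8d}$ and $\cos^2 1\ge\frac14$. Hence $\alpha_i^2\ge\delta^2/(64d)$ on $G$.

Now flip the two hidden signs $\sigma(z,x_{<i})$ and $\sigma(z,x_{\le i})$ on this path. This involution preserves the prior and the event $G$, and it negates $\alpha_i$. Let $E_{n,i}$ be the set of leaves in cell $z$ that first leave the path at step $i$ or $i+1$. On $G$, the flip changes $s_{2d}$ only on $E_{n,i}$. Indeed, a leaf that leaves earlier meets neither flipped node, and for a leaf that follows both steps the two changes cancel. On $E_{n,i}$, the mean of $a_K$ changes by at most $4\delta\theta$. Each draw there contributes divergence at most $16\delta^2/(3d)$.

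The sets $E_{n,i}$ are disjoint and contain no rollout. If $t_{n,i}$ is the expected number of draws in $E_{n,i}$, averaged over $\sigma$, then $\sum t_{n,i}\le NS$. By~\eqref{eq:twopoint} and Jensen's inequality, the Bayes error for the pair $(n,i)$ is at least
\[
\frac{\delta^2}{64d}\Big(\frac14-\sqrt{3\delta^2t_{n,i}/d}\Big).
\]
Sum over the $N'd$ pairs and divide by $N$. Since $\sum\sqrt{t_{n,i}}\le\sqrt{Nd\cdot NS}$, the Bayes risk is at least
\[
\frac{\delta^2}{64}\Big(\frac{\E N'}{4N}-\frac{\delta\sqrt{3S}}d\Big)\ge\frac{\delta^2}{64}\Big(\frac1{12}-\frac1{24}\Big)=\frac{\delta^2}{1536}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (lower bound)}

Lemmas~\ref{lem:reward} and~\ref{lem:one} give $\Risk(I,S)\gtrsim\max_{k\in I}r_k+c_*/S$. By~\eqref{eq:weights}, this suffices when $D\le4$.

Suppose $D\ge5$. At least $D-1$ agents $k\in I\setminus\{K\}$ satisfy $A^k\ge N$. Let the cell be the prefix through the first of these agents, chosen uniformly. Use $2d$ of the others as walkers, where $d=\lfloor(D-2)/2\rfloor\ge D/5$. In this instance, a continuation consists of randomness with a known law and at most one draw of agent $K$. Lemma~\ref{lem:walk} therefore gives $\Risk(I,S)\gtrsim\min\{1,D^2/S\}$. Combining the bounds with~\eqref{eq:weights} proves the theorem. \qed

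\subsection{Proof of Theorem~\ref{thm:passes} (forward passes)}

\emph{Upper bound and reward term.} A continuation takes at most $K$ passes. Apply Theorem~\ref{thm:minimax} with $S=\lfloor F/K\rfloor$, or output zero if $F<3K$. This gives the upper bound. For the lower bound $\gamma(K)$, apply Lemma~\ref{lem:reward} with $k=\lceil K/2\rceil$. Since $A^k\ge KA/2$ and $K-k+1\ge K/2$, we have $r_k\gtrsim\gamma(K)$.

\emph{Construction.} Let $d=\lfloor(K-1)/8\rfloor$, and form four consecutive groups of $2d$ agents. The first group chooses a cell by playing uniform signs. The hypothesis on $K$ ensures $4^d\ge N$. The second group consists of walkers, with hidden signs as above and with $\delta$ chosen for the budget $S=F/d$. The third group plays uniform signs. Let $w$ denote the actions of these three groups.

For each $w$, draw once and for all a sign $\zeta(w)$ with mean $\delta\sin(\theta s_{2d})$ and a uniform key $\chi(w)\in\{\pm1\}^{2d}$. These are all independent given $\sigma$. Agent $j$ of the fourth group plays $\chi_j(w)$, whatever the rest of its group has played. Agent $K$ plays $\zeta(w)$ if the fourth group has played exactly $\chi(w)$, and a uniform sign otherwise. This defines a prior over policies.

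Each value just before or after a walker is an average of at least $4^d$ of the signs $\zeta(w)$. Given $\sigma$, its mean is the corresponding value in the walk instance. So each walker's true credit differs from~\eqref{eq:walkcredit} by at most $4\cdot4^{-d}$ in mean square.

\emph{Each new sign costs $d$ passes.} Call a pass to agent $K$ at $w$ \emph{premature} if $w$ occurs in no rollout and fewer than $d$ passes have been made to fourth-group agents at $w$. Consider a modified run in which every premature pass returns the uniform distribution. At a premature pass of this run, at least $d$ bits of $\chi(w)$ are still uniform given the history. The submitted key is therefore correct with probability at most $2^{-d}$. The two runs agree until this happens, so they differ with probability at most $NF2^{-d}$.

The modified run reveals $\zeta(w)$ for at most $NF/d$ values of $w$ outside the batch. A procedure for the walk instance can therefore simulate it with budget $F/d$. It generates the keys and the third group's actions itself. For a value of $w$ in the batch, it takes $\zeta(w)$ to be the last action of the first rollout with that value. For any other $w$, it requests one draw when $\zeta(w)$ is first needed.

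\emph{Combining.} Let $\Risk$ be the Bayes risk of a forward-pass procedure. We may clip its outputs to $[-2,2]$, so that its loss on the walkers is at most $32d$. Applying Lemma~\ref{lem:walk} to the simulation gives
\[
\min\{1,d^3/F\}\lesssim2\Risk+16d\,4^{-d}+32d\,NF\,2^{-d}.
\]
The left side is at least $1/F$. If $K\ge C\log(NF)$ with $C$ large enough, the last two terms can be absorbed into it. Hence $\Risk\gtrsim\min\{1,K^3/F\}$. \qed

\section{Proof of Proposition~\ref{prop:ridge} (failures of ridge)}

Continuation noise is conditionally centered and can only increase the error. It therefore suffices to consider the exact credit $\Delta_k\hat f$.

(a) Let $\Psi$ be the one-hot design matrix, and let $\Pi$ be the orthogonal projection onto its row space. For every $\lambda>0$, the matrix $G=(\lambda\,\mathrm{Id}+\Psi^\top\Psi)^{-1}\Psi^\top\Psi$ satisfies $0\preceq G\preceq\Pi$. The vectors $v_j=(e_{j,+}-e_{j,-})/\sqrt2$ are orthonormal, and the reward vector is $\sqrt2\,\Psi v_k$. The fitted coefficients are thus $\sqrt2\,Gv_k$. This gives $\Delta_k\hat f=a_k\,v_k^\top Gv_k$, while $A_k=a_k$. Since $\sum_jv_j^\top\Pi v_j\le N$, symmetry among the agents gives $\E\,v_k^\top Gv_k\le\E\,v_k^\top\Pi v_k\le N/K$. Jensen's inequality proves the claim.

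(b) Let $a_1$ and $a_2$ be independent uniform signs, and let $R=a_1a_2$. Agent $3$ plays $a_1a_2$ with probability $3/4$ and $-a_1a_2$ otherwise. Then $A_3\equiv0$. The functions $1,a_1,a_2,a_3$ are orthonormal under $\pi$, and their inner products with $R$ are $0,0,0,\frac12$. The ridge fit therefore converges almost surely to $a_3/2$. Its credit for agent $3$ converges to $\frac12(a_3-\frac12a_1a_2)$, whose mean square is $3/16$. Fatou's lemma completes the proof. \qed

\medskip
On the instance in (b), Theorem~\ref{thm:oracle} with $I=\{3\}$ and comparison model $g=0$ gives error $O(1/N)$ for every $L$.

\end{document}
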